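# The optimal number of neighbors for cutting a nearest neighbor graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neighbors should be used when a random sample is partitioned by an optimal cut of its $k$-nearest neighbor graph. The $n$ points come from a $C^3$ density in dimension $d\ge2$, and edges are weighted by a smooth function of the neighbor ranks. The target is the surface that runs through the density valley between two clusters. For the minimum cut, the best $k$ has order $n^{1-d/7}$ if $d\le4$, and order $n^{2/(d+2)}(\log n)^{d/(d+2)}$ if $d\ge6$. The resulting errors have order $n^{-2/7}$ and $(\log n/n)^{2/(d+2)}$. In dimension five the two regimes meet, and our bounds agree up to logarithms. For $d\le4$ no method of any kind has a better worst-case rate. The same upper bounds hold for the ratio cut. The proof controls the optimal cut, one length scale at a time, by shearing the sample in a way that preserves its distribution.

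## 1 Introduction

A graph-based clustering method first connects each data point to its $k$ nearest neighbors and then extracts clusters from the graph. The outcome depends on $k$, and there is little theory to guide the choice.

Maier, Hein and von Luxburg [15] studied this choice when clusters are the connected components of a density level set. Their bounds are best when $k$ is proportional to the sample size $n$, far above the connectivity threshold $\log n$. They ended by asking for the optimal $k$ in graph partitioning, that is, for minimum cuts and balanced cuts.

Two lines of work have followed. The first fixes a surface and studies the *value* of the cut it induces [12, 16]. This does not say where the optimal cut lies. The second proves that optimal cuts converge to minimizers of a weighted perimeter [1, 9, 11, 13, 18]. Convergence holds for essentially all $k$ between $\log n$ and $n$, so it does not single out a value.

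García Trillos, Murray and Thorpe [10] obtained the first rates for minimizers, for Cheeger cuts of $\varepsilon$-graphs on manifolds. Their rate for the optimal value is about $n^{-1/(4d+2)}$, and their bound for minimizers is deduced from the value estimates by isoperimetric stability. We know of no earlier sharp rate for the position of an optimal cut.

This paper gives sharp rates, and with them the optimal $k$, for clusters separated by a nondegenerate density valley. The answer is a power of $n$ strictly between $\log n$ and $n$, and its form changes in dimension five. Below that dimension, the exponent of the error does not depend on the dimension at all.

## 2 Main constructions and results

**Neighborhood graphs.** For sample points $x\ne y$, let $R(x,y)=j$ if $y$ is the $j$-th nearest neighbor of $x$. Fix a smooth nonincreasing function $K$ on $[0,\infty)$ with $K(0)>0$ and $K=0$ on $[1,\infty)$. Put
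$$w(x,y)=K\Big(\frac{R(x,y)}k\Big)+K\Big(\frac{R(y,x)}k\Big),\qquad \operatorname{cut}(A)=\sum_{x\in A,\ y\notin A}w(x,y).$$
All edges belong to the symmetric $k$-nearest neighbor graph. The graph is a positive combination, over $j\le k$, of the mutual and the symmetric $j$-nearest neighbor graphs, with equal weight on the two types. Edges have length of order $r=(k/n)^{1/d}$.

**The partitioning algorithms.** The *minimum cut* starts from two sets of seeds, for instance two clusters identified by the method of [15]. It minimizes $\operatorname{cut}(A)$ over the sets that contain the first and avoid the second. This is a maximum flow computation, and it assigns every background point to a cluster. The *ratio cut* needs no seeds and minimizes $\operatorname{cut}(A)/(|A||A^c|)$.

**The partitioning problem.** The population version of each algorithm selects a set $E^*$ with boundary $\Sigma$. The error of an output $\hat A$ is the largest distance from $\Sigma$ of a wrongly assigned point:
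$$\operatorname{err}(\hat A)=\max\{\operatorname{dist}(X_i,\Sigma):X_i\in\hat A\,\triangle\,E^*\}.$$
Our upper bounds on this error also bound the proportion of wrongly assigned points.

**Main results, intuitively.**

**Result 1 (Optimal $k$).** *For the minimum cut, the optimal number of neighbors and the resulting worst-case error have the following orders. For $d=5$, optimality holds up to logarithmic factors.*

| dimension | $k_*$ | error |
|---|---|---|
| $2\le d\le4$ | $n^{1-d/7}$ | $n^{-2/7}$ |
| $d=5$ | $n^{2/7}(\log n)^{25/7}$ | $n^{-2/7}(\log n)^{10/7}$ |
| $d\ge6$ | $n^{2/(d+2)}(\log n)^{d/(d+2)}$ | $(\log n/n)^{2/(d+2)}$ |

**Result 2 (Ratio cut).** *The ratio cut attains the same errors with the same $k$.*

**Result 3 (Optimality among all methods).** *For $d\le4$, no procedure has a better rate over $C^3$ densities.*

A heuristic explains the table. The cut behaves like an elastic surface of dimension $d-1$. A systematic force displaces it by $r^2$. Sampling noise displaces it, at wavelength $\ell\in[r,1]$, by $(\ell^{5-d}/(nr^3))^{1/2}$. Long waves dominate for $d<5$ and short waves for $d>5$. Equating the two displacements gives $k_*$.

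**Proof techniques, intuitively.** The optimal cut adapts to the sample, and this lowers its value by an amount that we cannot compute accurately enough. We avoid computing it. A measure-preserving shear of the sample leaves the distribution of this gain unchanged, so the gain nearly cancels when the two samples are compared. What remains is an approximate mean value inequality for the height of the cut.

We apply this inequality to cuts confined to a strip of width about $r^2$. It shows that a weak force keeps such a cut away from one wall of the strip. By submodularity, the confined cuts are barriers for the true optimal cut. Sliding the strip towards $\Sigma$ from both sides then locates that cut.

**Building blocks from the literature.** The use of shift invariance together with concentration of the minimal energy comes from Dembin, Elboim, Hadas and Peled [8]. They study a lattice model with quadratic energy, where the effect of a shift is given by an exact identity. Here a shear changes the graph itself, and this change must be estimated.

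The critical role of four-dimensional surfaces under random forces goes back to Larkin [14]. Spreading information outward from a contact point is familiar from the regularity theory of minimal surfaces [6]. We also use the nonlocal calibration of [5] and, for a first rough localization, a compactness theorem from [11]. The exponent $2/7$ is the classical one for the mode of a univariate $C^3$ density [19].

## 3 General assumptions and notation

**Density and valley.** To avoid boundary effects we work on the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$ and $D=d-1$. The sample $X=(X_1,\dots,X_n)$ is i.i.d. from a measure $\mu$ with density $p$. For a set $E$ of finite perimeter and a function $f$, put
$$\operatorname{Per}(E)=\int_{\partial^*E}p^{1-1/d},\qquad \mathcal H_f=\frac1p\operatorname{div}\Big(p^{1-1/d}\frac{\nabla f}{|\nabla f|}\Big).$$
Thus $\mathcal H_f$ is the weighted mean curvature of the level surfaces of $f$. The target is described by a function $\varphi$, with $E^*=\{\varphi<0\}$ and $\Sigma=\{\varphi=0\}$. Inside a cut or a sum, a subset of the torus stands for the sample points it contains.

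**The number of neighbors.** Throughout, $(\log n)^2\le k\le n(\log n)^{-2d}$ and $n$ is large. Define
$$\varepsilon_n=\begin{cases}(nr^3)^{-1/2},&d\le4,\\ (\log n)^{5/2}(nr^3)^{-1/2},&d=5,\\ r\sqrt{\log n/k},&d\ge6.\end{cases}$$
The value $k_*$ in the table solves $\varepsilon_n=r^2$, and $\varepsilon_n/r^2$ is a negative power of $k/k_*$. In every dimension,
$$\varepsilon_n\ge\max\big\{(nr^3)^{-1/2},\ r\sqrt{\log n/k}\big\}.\tag{1}$$

**Further notation.** The unit ball has volume $\eta_d$. Constants $c,C>0$ may change from line to line. They depend only on $d$, $K$ and the constant $\Lambda$ below, and for the ratio cut also on $p$. We write
$$H_E(x)=\sum_{y\ne x}w(x,y)\,(1_{E^c}-1_E)(y).$$
This is the change in the cut when $x$ is moved from outside $E$ to inside $E$.

## 4 Exact statements of the main results

- *Condition 1 (smoothness).* We have $p\ge1/\Lambda$, $\|p\|_{C^3}\le\Lambda$ and $\|\varphi\|_{C^5}\le\Lambda$. On $\{|\varphi|\le1/\Lambda\}$ we have $|\nabla\varphi|\ge1/\Lambda$.

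- *Condition 2 (valley for the minimum cut).* There are nonempty open sets $C^{(1)}\subset\{\varphi\le-1/\Lambda\}$ and $C^{(2)}\subset\{\varphi\ge1/\Lambda\}$. Up to null sets, $E^*$ is the only minimizer of $\operatorname{Per}$ among sets that contain $C^{(1)}$ and avoid $C^{(2)}$. On $\{|\varphi|\le1/\Lambda\}$ we have $\varphi\,\mathcal H_\varphi\ge\varphi^2/\Lambda$.

- *Condition 3 (valley for the ratio cut).* Up to null sets and complements, $E^*$ is the only minimizer of $\operatorname{Per}(E)/(\mu(E)\mu(E^c))$. Let $\Theta_0$ be the minimum, $v_0=\mu(E^*)$ and $\lambda_0=\Theta_0(1-2v_0)$. On $\{|\varphi|\le1/\Lambda\}$ we have $\mathcal H_\varphi=\lambda_0+\varphi$.

The conditions on $\mathcal H_\varphi$ express nondegeneracy. Suppose that $p$ and $\Sigma$ are smooth and that the linearization of the weighted mean curvature at $\Sigma$ is a positive operator. The implicit function theorem gives nearby surfaces of constant weighted mean curvature. By the maximum principle they foliate a neighborhood of $\Sigma$, and they can be taken as the level surfaces of $\varphi$.

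The seeds may depend on the data. With probability tending to one, the first set of seeds must contain the sample points of $C^{(1)}$ and lie in $\{\varphi\le-1/\Lambda\}$, and likewise for the second. If there are several minimum cuts we take their union, which is again one.

A *regular sequence* is a sequence of pairs $(p_n,\varphi_n)$ that satisfy Conditions 1 and 2 with the same $\Lambda,C^{(1)},C^{(2)}$, and converge uniformly to such a pair. A fixed pair is a special case. Worst-case statements refer to regular sequences.

**Theorem 1 (Error of the minimum cut).** *There is a constant $C_0$ with the following property. For every regular sequence, $k\ge C_0k_*$ and $T\ge C_0$, the minimum cut satisfies*
$$\limsup_{n\to\infty}\ \mathrm P\big(\operatorname{err}(\hat A)>T\,(k/n)^{2/d}\big)\le C_0T^{-4}.$$

Taking $k=\lceil C_0k_*\rceil$ gives the errors in the table. The cut is located to within $r^2$, although its edges have length $r$.

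**Theorem 2 (Error of the ratio cut).** *For a fixed density satisfying Conditions 1 and 3, the conclusion of Theorem 1 holds for any minimizer of the ratio cut, after passing to its complement if necessary.*

**Theorem 3 (Lower bounds).** *For every sufficiently large $\Lambda$ there are $c,C>0$ such that the following hold.*

*(a) For every choice $k=k(n)$ there is a regular sequence for which the minimum cut satisfies*
$$\operatorname{err}(\hat A)\ge c\Big(r^2\,1_{\{k\ge Ck_*\}}+\min\{n^{-1/5},(nr^3)^{-1/2}\}+r\sqrt{\log n/k}\Big)$$
*with probability at least $1/5$, for all large $n$.*

*(b) For every partitioning procedure there is a regular sequence for which its error is at least $cn^{-2/7}$ with probability at least $1/5$, for all large $n$.*

For $d\ne5$, the bound in (a) is always at least a constant multiple of the tabulated error. It is of strictly larger order whenever $k/k_*\to0$ or $k/k_*\to\infty$. So $k_*$ minimizes the actual worst-case error, and Results 1 and 3 follow.

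## 5 Proofs

Section 5.1 collects two tools. Section 5.2 contains the barrier construction, which is the main step, and the rough localization. The theorems are proved in Section 5.3.

### 5.1 Mean values and concentration

An event is *negligible* if it has probability $O(n^{-100})$. A sample is *typical* if
$$\big|\#(X\cap Q)-n\mu(Q)\big|\le C\big(\sqrt{n\mu(Q)\log n}+\log n\big)$$
for all $Q$ of the following kinds: cubes, balls, spherical shells, intersections of a ball with a slab, sets $\{t<\varphi\le t'\}$, and the cylinders of Section 5.2. These classes have bounded VC dimension. By the relative deviation inequalities [4, Theorem 5.1], atypical samples are negligible. This stays true when one point is frozen at an arbitrary position.

On a typical sample, every vertex has $O(k)$ neighbors, and there is a constant $b$ such that $w(x,y)=0$ for $|x-y|\ge br$. Also $w(x,y)\ge c$ for $|x-y|\le cr$.

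Given $X_1=x$ and $X_2=y$, the mean of $w(x,y)$ is
$$\bar w(x,y)=K_n\big(r^{-d}\mu(B(x,|x-y|))\big)+K_n\big(r^{-d}\mu(B(y,|x-y|))\big),$$
where $K_n(s)=\mathbb E\,K\big((1+\operatorname{Bin}(n-2,sk/n))/k\big)$. The derivatives of $K_n$ are means of difference quotients of $K$. Hence they are bounded uniformly in $n$, and for $s\ge2$ they are $O(e^{-ck})$, as is $K_n$. Moreover $K_n\to K$ uniformly.

We cut $K_n$ off smoothly between $2$ and $3$. This changes all means by less than any power of $n$, and we omit these errors. We may then assume that $\bar w$ vanishes for $|x-y|\ge br$. Put
$$F_f(x)=(n-1)\int\bar w(x,y)\operatorname{sgn}(f(y)-f(x))\,d\mu(y),\qquad \sigma_n=\frac{n-1}n\int K_n(\eta_d|v|^d)|v_1|\,dv .$$
Thus $F_f(x)$ is the mean of $H_{\{f\le f(x)\}}(x)$, and $\sigma_n\to\sigma>0$.

**Lemma 1 (Mean values).** *Suppose that near $x$ the function $f$ is bounded in $C^3$ and $|\nabla f|\ge c$. Then $|F_f|+|\nabla F_f|\le Ckr$. If $f$ is bounded in $C^4$, then*
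$$F_f=\sigma_nkr\,\big(\mathcal H_f+O(r^2)\big).$$
*Moreover, $\mathbb E\operatorname{cut}(E^*)=\sigma_nnkr\,(\operatorname{Per}(E^*)+O(r^2))$.*

*Proof.* Keep $K_n$ fixed and let $r$ be a parameter of either sign. Write $y=x+rv$ and $v=\rho e$ with $|e|=1$. The two arguments of $K_n$ become
$$\rho^d\int_{|u|\le1}p(x+r\rho u)\,du,\qquad \rho^d\int_{|u|\le1}p(x+rv+r\rho u)\,du .$$
For $r>0$, the sign of $f(y)-f(x)$ is that of $\zeta=\int_0^1\nabla f(x+srv)\cdot e\,ds$. So $F_f=(n-1)r^dI(r,x)$, where $I=\int\bar w\,p(y)\operatorname{sgn}\zeta\,dv$.

For each $\rho$, the set $\{e:\zeta>0\}$ is a perturbed hemisphere. By the implicit function theorem, $I$ is bounded in $C^2$, and in $C^3$ if $f\in C^4$. The substitution $(r,v)\mapsto(-r,-v)$ shows that $I$ is odd in $r$. This gives the first bound, and for $f\in C^4$ it gives $I=r\,\partial_rI(0,x)+O(r^3)$.

For $Q$ positively homogeneous of degree $j$, radial integration by parts yields
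$$\int K_n'(a|v|^d)\,a|v|^d\,Q(v)\,dv=-\Big(1+\frac jd\Big)\int K_n(a|v|^d)\,Q(v)\,dv.\tag{2}$$
Let $\nu=\nabla f/|\nabla f|$ and $I_1=\int K_n(\eta_dp(x)|v|^d)|v_1|\,dv$. Three terms make up $\partial_rI(0,x)$:

- the bending of the level surface gives $pI_1\operatorname{div}\nu$;
- the factor $p(y)$ gives $2I_1\partial_\nu p$;
- the second argument of $K_n$ gives $-(1+1/d)I_1\partial_\nu p$, by (2).

Their sum is $I_1p^{1+1/d}\mathcal H_f=\frac n{n-1}\sigma_n\mathcal H_f$.

For the last claim, write $x=\theta+ra\nu(\theta)$ with $\theta\in\Sigma$, and $y=x+r\rho e$. The condition $x\in E^*$, $y\notin E^*$ says that $e$ lies in a perturbed hemisphere and that $a$ lies in an interval $(a_0,0)$, where $a_0$ is $C^2$ in the other variables. So $r^{-d-1}\iint_{E^*\times(E^*)^c}\bar w\,d\mu\,d\mu$ extends to a $C^2$ function of $r$. Changing the sign of $r$ exchanges $E^*$ with its complement, so this function is even. Its value at zero is $\int_\Sigma p^2I_1$. ∎

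**Lemma 2 (Concentration).** *Let $\mathcal G$ be a set of samples with negligible complement. Let $|f|\le n^3$, and suppose that on $\mathcal G$ the function $f$ is $c_f$-Lipschitz for the Hamming distance, where $n^{-3}\le c_f\le n^3$. Let $n\mu(U)\le M$, $M\ge(\log n)^2$ and $1\le u\le M$. Each of the following bounds fails with probability at most $4e^{-u}+O(n^{-100})$.*

*(a) If $\Phi$ preserves $\mu$, maps $U$ to itself and fixes all other points, then $|f(\Phi X)-f(X)|\le Cc_f\sqrt{Mu}$.*

*(b) If the Lipschitz bound still holds when moves within $U^c$ are not counted, then $|f-\mathbb Ef|\le Cc_f\sqrt{Mu}$.*

*Proof.* As in [7], extend $f$ from $\mathcal G$ to all samples with the same Lipschitz constant. In case (b), first collapse $U^c$ to a single point. The extension changes the mean by $O(n^{-90})$.

For (a), condition on the indices and positions of the points outside $U$. Except on a negligible event, at most $2M$ points remain. The samples $X$ and $\Phi X$ have the same conditional law. Apply the bounded differences inequality to each.

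For (b), the Doob martingale has increments at most $c_f$ and conditional variances at most $c_f^2\mu(U)$. Apply Bernstein's inequality for martingales. Both inequalities are in [17]. ∎

We use the following observation repeatedly. Take two typical samples that share the point $x$. Let $j_x$ count the moved points whose old or new position is within $2br$ of $x$. The weight between $x$ and any unmoved point changes by $O(j_x/k)$. Hence, for a fixed set $E$,
$$H_E(x)\text{ changes by }O(j_x).\tag{3}$$
By Lemma 2(b), given $X_i=x$,
$$|H_E(x)-\mathbb EH_E(x)|\le C\sqrt{ku}\tag{4}$$
except with probability $4e^{-u}+O(n^{-100})$.

### 5.2 Main propositions for graph partitioning

Assume Condition 1 and fix a surface $\Gamma=\{\varphi=t\}$ with $|t|\le1/(2\Lambda)$. It has a tubular neighborhood of width $c$. For $x$ in this neighborhood, let $\theta(x)$ be the nearest point of $\Gamma$. Let $z(x)$ be the integral of $p$ times the normal Jacobian along the segment from $\theta(x)$ to $x$, with the sign of $\varphi(x)-t$. These coordinates are $C^3$, and
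$$d\mu=d\theta\,dz,$$
where $d\theta$ is surface measure. Outside the neighborhood, set $z=\pm c$ according to the side. A *cylinder* is a set on which $\theta$ ranges over a ball and $z$ over an interval.

Write $F=F_z$. For $\delta\le r^2$ let $S=\{|z|\le\delta\}$ be the *strip*. Since $F=F_\varphi$ on $\Gamma$, Lemma 1 gives
$$F(x)=\sigma_nkr\,\big(\mathcal H_\varphi(\theta(x))+O(r^2)\big)\qquad(x\in S).\tag{5}$$

**Proposition 3 (Barrier).** *There are constants $\beta,L_0,C_1>0$ with the following property. Let $\beta^{-2}\varepsilon_n\le\delta\le r^2$ and $C_1r\le L\le L_0$, and put $q=kr\delta/L^2$. With probability at least $1-L^{10}$, every set of sample points $A_0\subset\{z\le\delta\}$ that meets $\{z\ge(1-\beta)\delta\}$ has a nonempty subset $B\subset S$ such that*
$$\operatorname{cut}(A_0)-\operatorname{cut}(A_0\setminus B)\ge\sum_{x\in B}\big(F(x)-q\big).$$

The loss $q$ per point can be far smaller than the noise (4) felt by a single point.

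To prove the proposition we introduce a confined problem. Call $A$ *admissible* if $\{z<-\delta\}\subset A\subset\{z\le\delta\}$. Put
$$m_x=1_A(x)-1_{\{z\le0\}}(x),\qquad h(x)=H_{\{z\le0\}}(x)-F(x).$$
The energy of $A$ is
$$\begin{aligned}\mathcal E(A)&=\operatorname{cut}(A)-\operatorname{cut}(\{z\le0\})-\sum_xm_x\big(F(x)-q\big)\\&=\sum_xm_x\big(h(x)+q\big)-\sum_{x\ne y}w(x,y)\,m_xm_y ,\end{aligned}\tag{6}$$
where the last sum is over ordered pairs. Let $V(X)$ be the minimal energy and let $A$ be any minimizer. An *upper contact* is a point of $A$ with $z\ge(1-\beta)\delta$. A *lower contact* is a sample point outside $A$ with $z\le-(1-\beta)\delta$. Distances between contacts, and from contacts to points of $\Gamma$, are measured through the projection $\theta$. Our aim is to exclude upper contacts.

Let $N=nr^D\delta=k\delta/r$. This is the order of the number of strip points in a ball of radius $r$. By (1), and if $C_1^2\ge1/\beta$,
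$$\sqrt{k\log n}\le\beta^2N,\qquad kr^2\ge k\delta\ge\beta^{-4}\log n,\qquad q\le\beta N.\tag{7}$$

Let $\mathcal G$ be the set of typical samples on which (4) holds, with $u=C\log n$, for all sample points $x\in S$ and for $E=\{z\le0\}$, $\{z\le\delta\}$ and $\{z\le-\delta\}$. Its complement is negligible. At $x=(\theta,z)$, the mean of $h(x)$ is
$$\bar h(x)=2(n-1)\int_\Gamma\int_0^z\bar w\big(x,(\theta',z')\big)\,dz'\,d\theta'.\tag{8}$$
In particular $|h|\le CN$ on the strip, for samples in $\mathcal G$.

The constants $c,C$ below do not depend on $\beta$, or on the constant $R_0\ge1$ that appears next.

**Lemma 4 (Near a contact).** *On $\mathcal G$, at most $C(R_0)\beta N$ points of $S\setminus A$ lie within distance $R_0r$ of any given upper contact. The same holds for $S\cap A$ and lower contacts.*

*Proof.* Let $x\in A$ satisfy $z(x)\ge(1-a)\delta$, where $\beta\le a\le1$. Removing $x$ does not lower the energy, so $H_A(x)\le F(x)-q$. On the other hand,
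$$H_A(x)=H_{\{z\le\delta\}}(x)+2\sum_{y\in S\setminus A}w(x,y),$$
and $H_{\{z\le\delta\}}(x)\ge F(x)-CaN$ by (4) and (7). For a small constant $c_1$, it follows that at most $CaN$ points of $S\setminus A$ lie within distance $4c_1r$ of $x$.

If $C'$ is large, every cylinder of radius $c_1r$ with heights $[(1-C'a)\delta,\delta]$ holds more than $CaN$ sample points. If its center is within $3c_1r$ of $\theta(x)$, it therefore holds a point of $A$. We can repeat the argument at that point with $C'a$ in place of $a$.

Starting from $a=\beta$, we cover the ball of radius $R_0r$ after $O(R_0)$ repetitions. If $a$ exceeds one on the way, the claim is trivial. Lower contacts are treated in the same way, using $q\le\beta N$. ∎

Fix a smooth radial probability density $\psi$ on $\mathbb R^D$ that is nonincreasing in the radius and positive exactly on the open unit ball. Let $\psi_\ell=\ell^{-D}\psi(\cdot/\ell)$, which we also view as a function of the radius. For $\theta_0\in\Gamma$, define the averages
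$$\langle f\rangle_\ell=\frac1{n\delta}\sum_{x\in S}f(x)\,\psi_\ell(|\theta(x)-\theta_0|),\qquad Y_\ell=\langle m\rangle_\ell,\quad Q^+_\ell=\langle1_{A^c}\rangle_\ell,\quad Q_\ell^-=\langle1_A\rangle_\ell .$$
Thus $Y_\ell$ is the mean height of the cut in units of $\delta$. Write $\psi_\ell$ as a mixture of indicators of balls and count points in cylinders. Since $N/\log n\to\infty$, on $\mathcal G$ and for $\ell\ge r$ this gives
$$0\le Q^\pm_\ell=1\mp Y_\ell+O(\ell)+o(1).\tag{9}$$

We use the scales $\ell_j=(5/4)^jR_0r\le L$ and the weights
$$\omega(\ell)=\tfrac13\big(\ell^{1/5}+(r/\ell)^{1/5}+1/\log n\big).$$
They satisfy $\sum_j\omega(\ell_j)\le C$. Checking the three cases in the definition of $\varepsilon_n$ gives
$$\Big(\frac{\ell^{5-d}\log(1/\ell)}{nr^3}\Big)^{1/2}\le C\varepsilon_n\,\omega(\ell)^2.\tag{10}$$

**Lemma 5 (Mean value inequality).** *With probability at least $1-L^{10}$, the sample lies in $\mathcal G$ and the following holds for every minimizer, every $\theta_0\in\Gamma$ and every $\ell=\ell_j$ with $j\ge1$. Put $e(\ell)=\ell+r/\ell+\beta\omega(\ell)$.*

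*(a) If there is no lower contact within $1.1\ell$ of $\theta_0$, then $Y_\ell-Y_{4\ell/5}\ge c(\ell/L)^2-Ce(\ell)$.*

*(b) If there is no upper contact within $1.1\ell$ of $\theta_0$, then $Y_\ell-Y_{4\ell/5}\le C(\ell/L)^2+Ce(\ell)$.*

*Proof.* We prove (a). Part (b) follows on replacing $g$ by $-g$ below.

Replace $\theta_0$ by the nearest point of a fixed $\ell^2$-net of $\Gamma$. Parametrize $\Gamma$ near that point by the projection $\xi\in\mathbb R^D$ to its tangent plane, and replace $|\theta-\theta_0|$ by $|\xi|$. These changes alter $Y_\ell$ and $Y_{4\ell/5}$ by $O(\ell)$.

*Step 1: the shear.* Let $G$ be the radial function that vanishes outside the unit ball and solves $\Delta G=c_G(\psi_1-\psi_{4/5})$. It exists because the right side has integral zero. It is nonincreasing in the radius because $\psi_{4/5}$ gives every centered ball at least as much mass as $\psi_1$ does. Choose $c_G>0$ so that $\max G=1$, and put
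$$a=\beta\omega(\ell)\delta,\qquad g=aG(\xi/\ell),\qquad s=a/\ell .$$
Then $0\le g\le\beta\delta$. Also $s\ge\beta\delta/3$, so $ks\ge\log n$ by (7).

Let $U=\{\theta\in\operatorname{supp}g,\ -b'r\le z<b'r\}$. On $U$ define $\Phi(\theta,z)=(\theta,z-g(\theta))$, with $z$ taken modulo $2b'r$. Outside $U$ let $\Phi$ be the identity. The constant $b'$ is chosen so large that the wrap-around occurs at distance more than $3br$ from $S$. The map $\Phi$ preserves $\mu$, so $X'=\Phi X$ has the law of $X$. We may assume that both lie in $\mathcal G$. Write $x'=\Phi x$, and let $w'$, $H'$, $\mathcal E'$ refer to $X'$.

Define $A'$ by $1_{A'}(x')=1_{\{z\le-g\}}(x')+m_x$. There is no lower contact over the support of $g$, so $A'$ is admissible. Hence $V(X')\le\mathcal E'(A')$. Expand this energy around $\{z\le-g\}$ as in (6), and subtract $V(X)=\mathcal E(A)$. With $h'(x)=H'_{\{z\le-g\}}(x')-F(x')$, we get
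$$\sum_xm_x(h'-h)(x)\ \ge\ V(X')-V(X)-\mathcal E'(\{z\le-g\})+\sum_{x\ne y}\big(w'(x',y')-w(x,y)\big)m_xm_y.\tag{11}$$
Only $O(n\delta\ell^D)$ points $x$ contribute to the sums. We measure all errors in the unit
$$\mathcal U=nkr\,\delta\,a\,\ell^{D-2}.$$

*Step 2: the change of the graph.* On a ball of radius $3br$ centered in $S$, the map $\Phi-\mathrm{id}$ is $Cs$-Lipschitz. For $u,x,y$ in such a ball, consider
$$|u-y|^2-|x-y|^2=\langle u-x,\ (u-y)+(x-y)\rangle .$$
Under $\Phi$ this changes by at most $Cs|u-x|(|u-y|+|x-y|)$. Call the triple *critical* if the sign changes.

If $y$ and one of $u,x$ are given, the third point of a critical triple lies in a shell of width $Csr$. If $u$ and $x$ are given, $y$ lies in a slab of width $Csr$. So any two sample points belong to $O(ks)$ critical triples. Consequently each relevant rank changes by $O(ks)$, and $|w'-w|\le Cs$. The last sum in (11) is therefore
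$$O(n\delta\ell^D\cdot Ns)=O(\ell)\,\mathcal U.$$

Next fix $X_i=x\in S$. Up to a deterministic term, $(h'-h)(x)$ is a signed sum of $O(k)$ expressions
$$K\big((R+\Delta)/k\big)-K(R/k).$$
Here $R$ is $R(x,y)$ or $R(y,x)$, and $\Delta=O(ks)$ is its change under $\Phi$. Such an expression has size $O(s)$, derivative $O(s/k)$ in $R$, and derivative $O(1/k)$ in $\Delta$.

Compare two samples that are typical before and after the shear and differ in $j$ points near $x$. The terms belonging to the moved points contribute $O(js)$. In each other term, $R$ changes by at most $j$. The changes of the $\Delta$'s add up to $O(jks)$, because each comes from a critical triple containing $x$ and a moved point. So $(h'-h)(x)$ changes by $O(js)$.

By Lemma 2(b), $(h'-h)(x)$ is within $Cs\sqrt{k\log n}$ of its mean, outside a negligible event. Replacing $h'-h$ by its mean in (11) thus costs
$$O\big(n\delta\ell^Ds\sqrt{k\log n}\big)=O(\ell)\,\mathcal U,$$
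where we used $kr^2\ge\log n$.

*Step 3: the means.* For $|z|,|z'|\le2\delta$, the function $\bar w((\theta,z),(\theta',z'))$ is $C$-Lipschitz in $z$ and in $z'$. Indeed, a chord of length at most $br$ between such points $x,y$ has normal component $O(r^2)$ at each end. So the normal derivatives of $r^{-d}|x-y|^d$ are bounded.

Let $J(\theta,\theta')$ be the value of $\bar w$ at $z=z'=0$. The mean of $h'(x)$ is
$$\bar h(x')+2(n-1)\int_\Gamma\int_{-g(\theta')}^0\bar w\big(x',(\theta',z')\big)\,dz'\,d\theta' .$$
By (8) and the Lipschitz bound, the mean of $(h'-h)(x)$ is therefore
$$2(n-1)\int_\Gamma J(\theta,\theta')\big(g(\theta')-g(\theta)\big)\,d\theta'+O(Na).$$

In the chart, $J\,d\theta'=(J_\xi(\xi'-\xi)+O(r))\,d\xi'$ on $|\xi'-\xi|\le Cr$. Here $J_\xi$ is obtained by freezing the density and the metric at $\xi$. It is even, it equals $J_0+O(\ell)$, and $J_0$ is radial. Expand $g$ to second order and use $N\le kr$. For a number $\alpha\in[c,C]$ that does not depend on $x$, the mean becomes
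$$\alpha kr\Big(\Delta g(\xi)+O\big(a\ell^{-2}(\ell+r/\ell)\big)\Big).$$
Since $\Delta g=c_Ga\ell^{D-2}(\psi_\ell-\psi_{4\ell/5})$, the left side of (11) equals
$$\big(\alpha c_G(Y_\ell-Y_{4\ell/5})+O(\ell+r/\ell)\big)\,\mathcal U.\tag{12}$$

Similarly, (6), (8) and the symmetry of $J$ give
$$\mathbb E\,\mathcal E'(\{z\le-g\})=-nq\int_\Gamma g+\frac{n(n-1)}2\iint J\,\big(g(\theta)-g(\theta')\big)^2+O(n^2\ell^Dr^D\delta a^2).\tag{13}$$
The quantity $nq\int g$ lies between $c(\ell/L)^2\mathcal U$ and $C(\ell/L)^2\mathcal U$. The other two terms are $O(nkra^2\ell^{D-2})=O(\beta\omega(\ell))\,\mathcal U$.

*Step 4: the fluctuations.* We claim that $V$ is $CN$-Lipschitz on $\mathcal G$. Let two samples in $\mathcal G$ differ in $j$ points. Take an optimal $m$ for the first and set it to zero at the moved points. By (6) and $|h|\le CN$, this costs $O(jN)$. Now use the same $m$ for the second sample. By (3) and the bound on the weights preceding it, the energy changes by $O(\sum_{x\in S}j_x)=O(jN)$. This proves the claim.

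In the same way, $\mathcal E(\{z\le-g\})$ is $CN$-Lipschitz on $\mathcal G$, and only points in a set of measure $Cr\ell^D$ affect it.

Apply Lemma 2(a) to $V$ and Lemma 2(b) to $\mathcal E(\{z\le-g\})$, with $M=Cnr\ell^D$ and $u=(2D+11)\log(1/\ell)$. Except with probability $O(\ell^{2D+11})$, both $|V(X')-V(X)|$ and the deviation of $\mathcal E'(\{z\le-g\})$ from its mean are at most
$$CN\sqrt{nr\ell^Du}=\frac Ca\Big(\frac{\ell^{5-d}u}{nr^3}\Big)^{1/2}\mathcal U\le C\beta\omega(\ell)\,\mathcal U.$$
The last inequality uses (10) and $\varepsilon_n\le\beta^2\delta$.

Inserting this bound, (12) and (13) into (11) proves (a). None of the exceptional events depends on the minimizer. The net has $O(\ell^{-2D})$ points, so the total failure probability is at most $C\sum_j\ell_j^{11}+O(n^{-90})\le L^{10}$, provided $L_0$ is small. ∎

*Proof of Proposition 3.* Work on the event of Lemma 5. Start from Lemma 4 at scale $\ell_0$, add up the inequalities of Lemma 5, and use (9). With
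$$e_0=C(L_0+1/R_0)+C(R_0)\beta+o(1),$$
we obtain two statements.

1. At an upper contact, $Q^+_{\ell_0}\le e_0$. If $\ell=\ell_j$ with $j\ge1$ and no lower contact is within $1.1\ell$, then $Q^+_\ell\le e_0-c(\ell/L)^2$.
2. At a lower contact, $Q^-_{\ell_0}\le e_0$. If $\ell=\ell_j$ with $j\ge1$ and no upper contact is within $1.1\ell$, then $Q^-_\ell\le e_0+C(\ell/L)^2$.

Choose a small constant $\kappa$. Then choose $R_0$, and after it $\beta$ and $L_0$, so that $e_0$ is a small multiple of $\kappa^2$. Finally choose $C_1\ge\max\{\beta^{-1/2},2R_0/\kappa\}$.

Let $\rho$ be the least distance between an upper and a lower contact, and suppose $\rho\le2\kappa L$. Let $\ell$ be the largest scale with $1.1\ell<\rho$, or $\ell_0$ if there is none. Then $\rho\le1.375\ell$, and both statements apply to a closest pair. The two bumps $\psi_\ell$ centered at this pair are both at least $c\ell^{-D}$ on a common ball of radius $\ell/10$. Every strip point over that ball is counted in $Q^+_\ell$ or in $Q^-_\ell$. Hence
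$$c\le Q^+_\ell+Q^-_\ell\le2e_0+C\kappa^2,$$
which is false for small $\kappa$. So opposite contacts are more than $2\kappa L$ apart.

If there were an upper contact, statement 1 would now apply at the largest scale $\ell\le\kappa L$. It would give $Q^+_\ell\le e_0-c\kappa^2<0$, which is impossible. So there is no upper contact.

Given $A_0$ as in the proposition, put $B=A_0\setminus A$. This is a nonempty subset of $S$, and $A\cup B$ is admissible. Submodularity of the cut and minimality of $A$ give
$$\operatorname{cut}(A_0)-\operatorname{cut}(A_0\setminus B)\ge\operatorname{cut}(A\cup B)-\operatorname{cut}(A)\ge\sum_{x\in B}(F(x)-q).\qquad∎$$

We turn to the actual optimal cuts. For the ratio cut put
$$\hat v=\frac{|\hat A|}n,\qquad \hat\Theta=\frac{\operatorname{cut}(\hat A)}{\sigma_nnkr\,\hat v(1-\hat v)},\qquad \hat\lambda=\hat\Theta(1-2\hat v).$$
For the minimum cut put $\hat\Theta=\hat\lambda=0$. In both cases, optimality implies that for every $B\subset\hat A$ containing no seeds,
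$$\operatorname{cut}(\hat A)-\operatorname{cut}(\hat A\setminus B)\le\sigma_nkr\,|B|\,\big(\hat\lambda+\hat\Theta|B|/n\big).\tag{14}$$
The same holds for the complement of $\hat A$, with $-\hat\lambda$. Call $\hat A$ *$\tau$-accurate* if it agrees with $E^*$ outside $\{|\varphi|\le\tau\}$.

**Proposition 6 (Rough localization).** *In the setting of Theorem 1 or 2, for every fixed $\tau>0$, the set $\hat A$ is $\tau$-accurate with probability tending to one. For the ratio cut this holds up to passing to the complement.*

*Proof.* On typical samples, $\operatorname{cut}(E^*)$ is $Ck$-Lipschitz and is affected only by points within $Cr$ of $\Sigma$. Since $r\ge n^{-1/7}$, Lemmas 1 and 2(b) give
$$\operatorname{cut}(E^*)=\sigma_nnkr\,\big(\operatorname{Per}(E^*)+O(r^2)\big)\tag{15}$$
outside a negligible event. We argue along an arbitrary sequence of typical samples that satisfy (15) and have valid seeds. Comparison with $E^*$ shows that $\operatorname{cut}(\hat A)=O(nkr)$ and $\hat\Theta=O(1)$.

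*An isoperimetric inequality.* For every set $B$ of at most $n/3$ sample points,
$$\operatorname{cut}(B)\ge ck\min\big\{|B|,\ k^{1/d}|B|^{1-1/d}\big\}.\tag{16}$$
To see this, tile the torus by cubes of side about $cr$, so small that $w\ge c$ within and between adjacent cubes. Call a cube full if at least half of its points are in $B$. If half of $B$ lies in cubes that are not full, then $\operatorname{cut}(B)\ge ck|B|$. Otherwise at least $c|B|/k$ cubes are full, while a fixed proportion of all cubes are not. The edge-isoperimetric inequality for the discrete torus [3] then gives $c(|B|/k)^{1-1/d}$ adjacent pairs with exactly one full cube. Each pair contributes $ck^2$. This proves (16).

For the ratio cut, (16) and $\hat\Theta=O(1)$ keep $\hat v$ away from $0$ and $1$.

*Convergence in measure.* We use the following case of [11, Theorem 4.1]. Let $Q$ be a cube, and let $\chi\ge0$ be continuous, nonincreasing and compactly supported, with $\chi(0)>0$. Suppose that $0\le u_n\le1$, that $r\to0$, and that
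$$r^{-d-1}\iint_{Q\times Q}\chi(|x-y|/r)\,|u_n(x)-u_n(y)|\,dx\,dy$$
is bounded. Then $(u_n)$ is relatively compact in $L^1(Q)$. Along a subsequence converging to $u$, the lower limit of these integrals is at least $\int\chi(|v|)|v_1|\,dv$ times the total variation of $u$ in $Q$.

Tile the torus by cells of side about $r(\log n)^{-1/(2d)}$. Each cell holds $1+o(1)$ times its expected number of points. Let $u_n$ be the proportion of them that lie in $\hat A$. Uniformly for $|x-y|\le br$,
$$R(x,y)/k=\eta_dp(x)|x-y|^d/r^d+o(1).$$
Fix a cube $Q$, numbers $p_-<\inf_Qp$ and $p_+>\sup_Qp$, and a small $\epsilon>0$. For a regular sequence, $p$ denotes the limit here. For large $n$, the cut edges between cells meeting $Q$ have total weight at least
$$n^2p_-^2\iint_{Q\times Q}K\Big(\frac{\eta_dp_+|x-y|^d}{r^d}+\epsilon\Big)\Big[u_n(x)(1-u_n(y))+u_n(y)(1-u_n(x))\Big]dx\,dy.$$

The bracket is at least $|u_n(x)-u_n(y)|$, so a subsequence of $(u_n)$ converges in $L^1$ to a function of bounded variation. The bracket is also at least $\min\{u_n(x),1-u_n(x)\}$, so the limit is an indicator $1_E$. Sum the lower bound over small separated cubes that carry almost all of the perimeter of $E$, and let $\epsilon\to0$. This gives
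$$\liminf\ \operatorname{cut}(\hat A)/(nkr)\ge\sigma\operatorname{Per}(E).$$
For the minimum cut, $E$ contains $C^{(1)}$ and avoids $C^{(2)}$. By (15) and uniqueness, $E=E^*$, up to complement for the ratio cut. Hence $|\hat A\triangle E^*|=o(n)$.

*Uniform convergence.* For $t\ge\tau/2$ let $B_t=\hat A\cap\{\varphi>t\}$, so that $|B_t|=o(n)$. For $B=B_t$, the left side of (14) equals $\operatorname{cut}(B_t)$ minus twice the weight between $B_t$ and $\hat A\setminus B_t$. Therefore
$$\operatorname{cut}(B_t)\le Ck\big(|B_t|-|B_{t+Cr}|\big)+Ckr|B_t| .$$
By (16), the last term is $o(\operatorname{cut}(B_t))$. So $y(t)=|B_t|/k$ satisfies
$$y(t+Cr)\le y(t)-c\min\{y(t),\ y(t)^{1-1/d}\}.$$
Thus $B_t$ is empty after $O(y(\tau/2)^{1/d}+\log k)$ steps of length $Cr$. Their total length is $o(1)$. The same argument applies to the complement. ∎

### 5.3 Proofs of the main theorems

*Proof of Theorem 1.* Take $\delta=r^2$, which Proposition 3 allows if $C_0$ is large. Write $z_t$ for the height coordinate of $\{\varphi=t\}$. We have
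$$z_t=\frac{p\,(\varphi-t)}{|\nabla\varphi|}+O((\varphi-t)^2).$$
So for a small constant $c_2$,
$$\{z_t<(1-\beta)\delta\}\subset\{z_{t-c_2\delta}\le\delta\}.\tag{17}$$

Choose a small constant $\gamma$ and then a small $\tau_0\le\gamma$. Consider the values $\tau=2^{-i}\tau_0\ge Tr^2$. For each, put $L^2=\delta/(\gamma\tau)$, so that $q=kr\gamma\tau$. For large $T$ we have $C_1r\le L\le L_0$. Apply Proposition 3 with this $L$ at all levels $t\in c_2\delta\mathbb Z\cap[-2\tau,2\tau]$, for both $\varphi$ and $-\varphi$. The total failure probability is at most
$$\sum_\tau C\frac\tau\delta\Big(\frac\delta{\gamma\tau}\Big)^5=O(T^{-4}).$$

Suppose that no application fails and that $\hat A$ is $\tau$-accurate. We claim that for $|t|\le\tau$, and a constant $C$ independent of $\gamma$,
$$\mathcal H_\varphi\ge\hat\lambda+C\gamma\tau\ \text{ on }\{t\le\varphi\le2\tau\}\quad\Longrightarrow\quad\hat A\subset\{\varphi\le t+Cr^2\}.\tag{18}$$
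Start at a grid level $t'$ just above $\tau$, where $\hat A\subset\{z_{t'}\le\delta\}$. The strip has $O(nr^2)$ points and no seeds. By (5) and (14), it contains no set $B$ as in Proposition 3. Hence $\hat A\subset\{z_{t'}<(1-\beta)\delta\}$. By (17) we may pass to the next lower level and repeat, as long as the level is at least $t$. This proves (18). The corresponding statement holds for the complement.

For the minimum cut, $\hat\lambda=0$ and $\mathcal H_\varphi\ge\varphi/\Lambda$ for $0<\varphi\le2\tau$. So (18) applies with $t=C\Lambda\gamma\tau$. If $\gamma$ is small and $T$ is large, the two inclusions show that $\hat A$ is $\tau/2$-accurate.

Proposition 6 starts this induction at $\tau_0$. It ends with $\hat A$ being $Tr^2$-accurate. Since $\operatorname{dist}(x,\Sigma)\le C|\varphi(x)|$, the theorem follows. ∎

*Proof of Theorem 2.* We use the same induction. The additional task is to control the random number $\hat\lambda$.

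Suppose $\hat A$ is $\tau$-accurate. Let $\bar t$ be the point of $[-\tau,\tau]$ nearest to $\hat\lambda-\lambda_0$. By Condition 3, (18) and its counterpart for the complement, $\hat A$ agrees with $\{\varphi\le\bar t\}$ outside $\{|\varphi-\bar t|\le C\gamma\tau\}$. It suffices to show that $|\bar t|\le C\gamma\tau$.

Put $H(x)=\sum_yw(x,y)\operatorname{sgn}(\varphi(y)-\varphi(x))$. By antisymmetry, $\sum_{x\in A}H(x)\le\operatorname{cut}(A)$ for every $A$, with equality for $E^*$. Take $C_0$ so large that $\sqrt{k\log n}\le\gamma kr$. By Lemma 1 and (4), outside a negligible event,
$$H(x)=\sigma_nkr\,(\lambda_0+O(\gamma))$$
at all sample points with $|\varphi|\le\tau_0$. The set $\hat A\triangle E^*$ has $O(n\tau)$ points, and $E^*$ has $n(v_0+O(r^2))$ points. Together with (15), this gives
$$\frac{\operatorname{cut}(\hat A)}{\sigma_nnkr}\ge\operatorname{Per}(E^*)+\lambda_0(\hat v-v_0)-C\gamma\tau\ge\Theta_0\hat v(1-\hat v)-C\gamma\tau .$$
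The second inequality holds because $v(1-v)$ lies below its tangent at $v_0$. Comparison with $E^*$ gives $\hat\Theta\le\Theta_0+Cr^2$. Hence $|\hat\Theta-\Theta_0|\le C\gamma\tau$, and
$$\hat\lambda-\lambda_0=-2\Theta_0(\hat v-v_0)+O(\gamma\tau).$$

If $\bar t$ exceeded a large multiple of $\gamma\tau$, then $\hat A$ would contain $E^*$, so that $\hat v\ge v_0-Cr^2$. The last display would then give $\hat\lambda-\lambda_0\le C\gamma\tau$, a contradiction. Negative $\bar t$ is treated symmetrically. So $\hat A$ is $\tau/2$-accurate, and the induction goes through. ∎

*Proof of Theorem 3.* In this proof $x_1\in(-\frac12,\frac12]$ is the first coordinate of $x$. Let $\varphi=\sin2\pi x_1$, and let $p_0$ be proportional to $1+\varphi^2-\varphi^3/2$. Take
$$C^{(1)}=\{|x_1+\tfrac14|<\tfrac18\},\qquad C^{(2)}=\{|x_1-\tfrac14|<\tfrac18\},$$
with their sample points as seeds. In each of the two gaps between these slabs, $p_0$ has a unique and nondegenerate minimum. Almost every line in the first coordinate direction crosses the boundary of a competing set in both gaps. This proves Condition 2. It also proves Condition 2 for every density that depends only on $x_1$ and is $C^2$-close to $p_0$, once the zeros of $\varphi$ are moved to the new minima.

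*Part (b).* Let $\chi$ be smooth, odd and supported in $[-\frac1{10},\frac1{10}]$, with $\chi(s)=s$ near zero. For small $a>0$ put
$$p_1=p_0-a^{3/2}\chi(x_1/\sqrt a).$$
This density is bounded in $C^3$ and tends to $p_0$ in $C^2$ as $a\to0$. Its valley near zero is displaced by an amount of order $a$. The Kullback–Leibler divergence between the two sample laws is $O(na^{7/2})$. For $a=cn^{-2/7}$, their total variation distance is therefore at most $1/2$.

With probability tending to one, some sample point lies in the middle third between the two valleys. No output then has error at most $c'a$ for both densities, if $c'$ is small. So under one of them the error exceeds $c'a$ with probability at least $1/4-o(1)$.

For part (a), it suffices to treat, for each $n$, a term that dominates the others up to a constant. Let $C_2$ be a large constant. By (1), the first term dominates for $k\ge C_2k_*$. For $d\le4$, the second term dominates the third.

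*The second term.* Put $p_1=p_0-a\chi(x_1)$ with $a=c\min\{n^{-1/5},(nr^3)^{-1/2}\}$. The valley again moves by an amount of order $a$. Let $Z=\{|x_1|\le Ca\}$ contain both valleys with margin $a$.

Label the points just left of $Z$ as inside and those just right of $Z$ as outside. Let $\tilde A$ be the largest subset of $Z$ that minimizes the cut under these labels. Under either density, if the error is at most $c'a$, then $\hat A\cap Z=\tilde A$.

On typical samples, $\tilde A$ is determined by the points in $\{|x_1|\le C(a+r)\}$. Both densities give this slab the same mass. The divergence between the two laws of the points in it is $O(na^2(a+r)^3)$, which is small. The testing argument of part (b), applied to $\tilde A$, gives the bound.

*The first term, for $k\ge C_2k_*$.* We use $p_0$. Since it is smooth, the proof of Lemma 1 gives
$$F_\varphi=kr\big(\sigma_n\mathcal H_\varphi+\alpha_nr^2+O(r^4)\big),$$
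with uniformly Lipschitz functions $\alpha_n$. At $x_1=0$, only the cubic term of $p_0$ contributes to $\alpha_n$. The mean of $u_1^3$ over the ball $B(v,|v|)$ is $v_1^3+3v_1|v|^2/(d+2)$. On the unit sphere, $\int|e_1|^3=\frac2{d+1}\int|e_1|$. Using (2) with $j=3$, we find that $\alpha_n(0)$ is a positive multiple, bounded away from zero, of
$$p_0'''(0)\Big[\frac4{d+1}-\Big(1+\frac3d\Big)\Big(\frac2{d+1}+\frac3{d+2}\Big)\Big].$$
Both factors are negative. By symmetry the same holds at $x_1=\frac12$. Hence, for some $c_3>0$,
$$F_\varphi\ge c_3kr^3\quad\text{on }\{-c_3r^2\le\varphi\le c_3\}.$$
In this example $F=F_\varphi$ on every strip.

By Theorem 1, $\hat A\subset\{\varphi\le Tr^2\}$ with probability at least $3/4$, for a constant $T$. Take $\delta=\gamma r^2$ and $L^2=2\gamma/c_3$, with $\gamma$ small. Proposition 3 allows this if $C_2$ is large, and it gives $q=c_3kr^3/2<F$.

Slide by (17) from level $Tr^2$ down to level $-c_3r^2/2$. This takes $O(T/\gamma)$ steps, and each fails with probability $O(\gamma^5)$. So $\hat A\subset\{\varphi\le-c_3r^2/4\}$ with probability at least $1/2$. Since $nr^2\to\infty$, the error is at least $cr^2$ with probability at least $1/2-o(1)$.

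*The third term, for $d\ge5$ and $k<C_2k_*$.* We again use $p_0$. Put $a=c_4\sqrt{\log n/k}$ and $\delta=c_5ar$, with small constants $c_4,c_5$. In this range $r\le n^{-c}$ and $r^2=o(a)$.

Let $\mathcal B$ be the event that some sample point with $\delta<x_1<2\delta$ has $H_{\{x_1<-\delta\}}(x)<0$. On a typical sample in $\mathcal B$, the error exceeds $\delta$. Otherwise that point would lie outside $\hat A$, and adding it would lower the cut.

Choose $M\ge c/r$ points $y_j$ on $\{x_1=0\}$, with mutual distances at least a large multiple of $r$. Put
$$p_j=p_0-a\tilde\chi((x-y_j)/r),$$
where $\tilde\chi$ is smooth, compactly supported, odd in $v_1$, and equal to $v_1$ for $|v|\le2b+1$. These perturbations have disjoint supports and integral zero. So the mixture of the sample laws $p_j^{\otimes n}$ has $\chi^2$-divergence at most $M^{-1}\exp(Cka^2)$ from $p_0^{\otimes n}$. For small $c_4$ this tends to zero.

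Under $p_j$, take $x$ with $|x-y_j|\le r$ and $\delta<x_1<2\delta$. Near $x$ the density is affine with slope $-a/r$, up to an error $O(r^2)$. The first-order computation in Lemma 1 shows that the mean of $H_{\{x_1<-\delta\}}(x)$ is at most
$$-cka+Ck(a^2+r^2+\delta/r)\le-cka/2 .$$
Estimate (4) uses only upper and lower bounds on the density, so it applies under $p_j$. Since $ka^2\to\infty$, it shows that $H_{\{x_1<-\delta\}}(x)<0$ with probability $1-o(1)$.

The expected number of such sample points $x$ has order $ka\to\infty$, and the expected number of exceptions is $o(ka)$. Hence $\mathrm P(\mathcal B)\to1$ under every $p_j$, uniformly in $j$. The same then holds under the mixture, and therefore under $p_0$. ∎

## 6 Discussion

For connected components, a larger $k$ does no harm until edges bridge the gap between clusters, which is why the bounds of [15] favor $k$ proportional to $n$. A cut must also place a boundary, and long edges displace that boundary by $(k/n)^{2/d}$. The optimal $k$ for cuts is therefore sublinear. It is still far above the connectivity threshold: $n^{5/7}$ in the plane and $n^{4/7}$ in space. With this choice, in dimensions two to four, a single maximum flow computation locates the valley at the best possible rate.

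Our results have several limits.

- The weights must decay smoothly with the rank. This is used in (3) and in Step 2 of Lemma 5. We make no claim for the unweighted mutual or symmetric graph.
- We assume a stable valley. This excludes balanced cuts that are held in place only by the balance term, which the assumptions of [10] allow.
- The lower bounds are proved for the setting of the minimum cut only.
- A logarithmic gap remains for $d=5$.
- For $d\ge6$ we have found the best $k$ for the minimum cut, but not the best rate among all methods.

Finally, the constant in $k=C_0k_*$ depends on the density. Choosing it from the data remains open.
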